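# The out-of-bag calibration test for causal forests: null distribution and a covariance correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to check whether a causal forest has found heterogeneity is to regress centered outcomes on its out-of-bag predictions and read the t-statistic. Athey and Wager, who proposed this test, left its asymptotic justification open. We show that the test is invalid, and we repair it. For honest forests with small subsamples and an arbitrary splitting criterion, the statistic is asymptotically Gaussian with a variance between 1 and 2. The variance is exactly 2 when the leaves shrink and the splits ignore the estimation sample, so a nominal 5% test has size 12.2%. With half-samples no constant rescaling works, and the size can be arbitrarily close to one. We then add a covariance term to the standard error, computed from the trees already grown. The corrected test has exact asymptotic level for small subsamples, and also for half-samples if trees are grown within the cells of a fixed coarse partition. It can detect heterogeneity below the pointwise noise level of the forest.

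## 1 Introduction

### 1.1 Context and Objectives

The predictions of a causal forest (Wager and Athey, 2018; Athey et al., 2019) vary between individuals even when the treatment effect is constant. An analysis of heterogeneity therefore needs a test of whether this variation is more than noise. Chernozhukov et al. (2018) regress held-out outcomes on predicted effects and test the slope. Athey and Wager (2019, Section 2.2) run this regression on the whole sample with out-of-bag predictions, and their procedure is the function `test_calibration` of the package `grf`. About its p-value, they warn that "asymptotic results justifying such inference are not presently available".

The difficulty is that under the null hypothesis the predictions are pure noise, and each observation both receives a prediction and influences the others. Wager (2024) points out that pooling cross-validation folds can invalidate such tests, and restores validity by training only on earlier folds. He and Yan (2026) derive non-normal limits and a simulated reference distribution for K-fold tests based on learners such as the linear T-learner. Aytug (2026) shows that an out-of-bag calibration slope collapses to zero under homogeneity. For a fixed symmetric kernel smoother, the relevant statistic is a degenerate U-statistic, and a factor 2 in its variance is classical (Hall, 1984; Zheng, 1996). To our knowledge, the null distribution of the out-of-bag statistic has not been derived for forests whose splits are learned from the outcomes.

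**Contributions.** In Section 2, we identify the covariance that the usual standard error omits and estimate it from the same forest. In Section 3, we derive the null distribution of the original test for small subsamples, the regime of existing causal forest theory. We also prove that the corrected test has exact asymptotic level, and give its local power. No assumption is made on the splitting criterion. In Section 4, we construct honest half-sample forests for which every fixed critical value fails. All proofs are in Appendix A.

### 1.2 Definitions

We observe independent copies $O_i=(X_i,W_i,Y_i)$, $1\le i\le n$, of covariates $X\in[0,1]^d$, a binary treatment $W$ and an outcome $Y$. The dimension $d$ is fixed, and the distribution may change with $n$. Write $P$ for the law of $X$, and
$$e(x)=\mathbb E[W\mid X=x],\qquad m(x)=\mathbb E[Y\mid X=x],\qquad \omega=e(1-e).$$
Under unconfoundedness, the conditional average treatment effect is
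$$\tau(x)=\mathbb E[Y\mid X=x,W=1]-\mathbb E[Y\mid X=x,W=0].$$
The null hypothesis $H_0$ is that $\tau$ is constant. It allows confounding, heteroskedasticity and random individual effects.

**Assumption 1.** For a constant $c\in(0,1/2]$, the density of $X$ lies in $[c,1/c]$, $|Y|\le 1/c$, $c\le e\le 1-c$, $\mathrm{Lip}(e)\le 1/c$, and $\mathbb V[Y\mid X,W]\ge c$.

We write $u_n\lesssim v_n$ if $|u_n|\le v_n\log^Cn$ for some $C$ and all large $n$. We write $u_n\ll v_n$ if $u_n\log^Cn/v_n\to0$ for every $C$, and $\ll_P$ if this convergence holds in probability. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$.

## 2 Out-of-Bag Calibration Tests

### 2.1 Honest Causal Forests

The data are first centered:
$$U_i=W_i-\hat e(X_i),\qquad V_i=Y_i-\hat m(X_i).$$
The functions $\hat e$ and $\hat m$ are known or fitted on auxiliary data, and we treat them as deterministic.

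Each tree draws two disjoint sets of $s\le n/4$ observations, a structure sample $J$ and an estimation sample $I$. It partitions $[0,1]^d$ into rectangles. The partition may be any measurable function of the set $\{O_j\}_{j\in J}$, the set $\{X_j\}_{j\in I}$ and a random seed. Let $L(x)$ be the leaf containing $x$, and $N(x)$ its number of estimation points. At $x$, the tree gives observation $j$ the weight
$$\mathbf 1\{j\in I,\ X_j\in L(x)\}/\max(N(x),k),$$
where $k\ge1$ is the minimum leaf size. The maximum is only a convention for undersized leaves, which are excluded w.o.p. below.

For $\mathcal I\subset\{1,\dots,n\}$, let $\alpha^{\mathcal I}_j(x)$ be the average of this weight over the seed and all pairs $I,J\subset\mathcal I$. As in Wager and Athey (2018), we thus take infinitely many trees. With $A^{\mathcal I}_\varphi(x)=\sum_j\alpha_j^{\mathcal I}(x)\varphi(O_j)$, the causal forest is
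$$\hat\tau^{\mathcal I}=\frac{A^{\mathcal I}_{UV}-A^{\mathcal I}_UA^{\mathcal I}_V}{A^{\mathcal I}_{U^2}-(A^{\mathcal I}_U)^2}.\tag{1}$$
The out-of-bag prediction $\hat\tau_i$ is its value at $X_i$ when $\mathcal I$ omits $i$. We write $\hat\tau_{ij}$ for its value at $X_i$ when $\mathcal I$ omits both $i$ and $j$.

### 2.2 The Original Test

The test regresses $V_i$ on $U_i$ and $U_i\hat\tau_i$ without an intercept. Athey and Wager use another basis of the same span, which leaves the second coefficient unchanged. Let $\hat\psi_i$ be $U_i$ times the $i$-th residual, and $\bar\tau=\sum_iU_i^2\hat\tau_i/\sum_iU_i^2$. The heteroskedasticity-robust t-statistic of the second coefficient is
$$T_n=\frac{S_n}{\sqrt{Q_n}},\qquad S_n=\sum_i(\hat\tau_i-\bar\tau)U_iV_i,\qquad Q_n=\sum_i(\hat\tau_i-\bar\tau)^2\hat\psi_i^2.$$
The test rejects when $T_n$ exceeds the Gaussian quantile $z_{1-\alpha}$. Our results also hold with leverage-adjusted standard errors such as HC3.

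### 2.3 The Corrected Test

The denominator $Q_n$ treats the summands of $S_n$ as uncorrelated. Their covariance is given by the following identity, which is the double centering argument of cross-validation theory (Bayle et al., 2020; Chen et al., 2022).

**Proposition 1.** *Let $O_1,\dots,O_n$ be independent. Let $g_i$ and $g_{ij}$, $i\ne j$, be square integrable functions of the sample such that $g_{ij}$ does not depend on $O_j$ and $\mathbb E[g_i\mid O_{-i}]=\mathbb E[g_{ij}\mid O_{-i}]=0$. Then*
$$\mathbb E\Big[\Big(\sum_ig_i\Big)^2\Big]=\mathbb E\Big[\sum_ig_i^2+\sum_{i\ne j}(g_i-g_{ij})(g_j-g_{ji})\Big].$$

In those works, stability makes the second sum negligible. Here it can be as large as the first, so we estimate it by
$$\Delta_n=\sum_{i\ne j}\hat\psi_i\hat\psi_j(\hat\tau_i-\hat\tau_{ij})(\hat\tau_j-\hat\tau_{ji}),\qquad\text{and set}\qquad T_n^{\rm c}=\frac{S_n}{\sqrt{Q_n+\Delta_n}}.\tag{2}$$
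We put $T^{\rm c}_n=0$ if $Q_n+\Delta_n\le0$. Leave-out variance estimates for quadratic forms appear in Kline et al. (2020). As in the jackknife-after-bootstrap (Efron, 1992), no refitting is needed.

**Algorithm 1** (corrected calibration test).

1. Center the treatments and outcomes, and grow one causal forest.
2. Compute $\hat\tau_i$ from the trees that omit $i$, and $\hat\tau_{ij}$ from those that omit both $i$ and $j$.
3. Run the calibration regression to obtain $S_n$, $Q_n$ and the $\hat\psi_i$.
4. Compute (2), and reject $H_0$ if $T_n^{\rm c}>z_{1-\alpha}$.

## 3 Theoretical Properties

Let $M=s/k$ and $\delta=\sqrt{M/n}$. Up to logarithmic factors, these are the number of leaves of a tree and the pointwise standard deviation of the forest. For the centering step we use the usual product rate. It requires no polynomial rate for $\hat m$ when the propensity score is known.

**Assumption 2.** The errors $\varepsilon_e=\|\hat e-e\|_\infty$ and $\varepsilon_m=\|\hat m-m\|_\infty$ satisfy $\varepsilon_e+\varepsilon_m\ll1$ and $\varepsilon_e(\varepsilon_e+\varepsilon_m)\lesssim n^{-1/2}$.

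**Specification 1.** We have $1\ll M\ll n$. For some $C$, all leaves of a tree contain between $k$ and $k\log^Cn$ estimation points w.o.p.

**Specification 2** (small subsamples). We have $s\ll n$, for instance $s=n^\beta$ with $\beta<1$.

Call a forest *blind* if each partition coincides w.o.p. with one that depends only on the structure sample and the seed. For example, grow trees on $J$ alone until each leaf holds between $k'$ and a constant times $k'$ structure points, and prune the leaves that receive no estimation point. By the Vapnik–Chervonenkis inequalities, these trees satisfy the leaf size condition for a suitable $k$, and they are blind when $k'\ge\log^3n$.

**Theorem 1.** *Let Assumptions 1–2, Specifications 1–2 and $H_0$ hold. There are deterministic numbers $\rho_n\in[0,1]$ such that*
$$T_n/\sqrt{1+\rho_n}\xrightarrow{d}\mathcal N(0,1).$$
*If the forest is blind, then $\liminf\rho_n>0$. If moreover $\mathrm{Lip}(e)\,\mathbb E[\operatorname{diam}L(X)]\ll1$, then*
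$$T_n\xrightarrow{d}\mathcal N(0,2).$$

The last condition holds in every trial with a constant propensity score, and whenever mean leaf diameters shrink polynomially. Nominal levels of 5% and 1% then give actual sizes of 12.2% and 5.0%. The number $\rho_n$, defined in (7), measures the symmetry of the forest weights. In a blind forest, $j$ influences the prediction for $i$ as much as $i$ influences the prediction for $j$. Each pair then enters $S_n$ twice, and $Q_n$ treats the two copies as independent.

Dividing $T_n$ by $\sqrt2$ therefore gives an asymptotically valid test under Specification 2. The corrected statistic is exact for all $\rho_n$, and it also allows subsamples proportional to $n$ under the next specification.

**Specification 3** (local trees). There is a fixed partition of $[0,1]^d$ into $R\gg1$ rectangular cells, whose largest probability is $\lesssim1/R$ and whose largest diameter is $\ll1$. Every tree refines this partition. Its splits within a cell depend only on the seed and on the subsampled observations in that cell.

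For example, it suffices that the first $\lceil(\log\log n)^2\rceil$ levels of each tree cut cyclically at midpoints, with ordinary recursive splitting below them.

**Theorem 2.** *Let Assumptions 1–2, Specification 1 and $H_0$ hold, together with Specification 2 or Specification 3. Then*
$$T_n^{\rm c}\xrightarrow{d}\mathcal N(0,1).$$

To describe the power, write $\tau=\tau_\omega+t_nh$, where $\tau_\omega=\mathbb E[\omega\tau]/\mathbb E[\omega]$, $t_n\ge0$ and $\mathbb E[\omega h^2]=1$. The weighted mean appears because a centered regression with covariates removed targets an $\omega$-weighted average of $\tau$ (Bénard and Josse, 2023, Proposition 5).

**Theorem 3.** *Keep the conditions of Theorem 2 except $H_0$. Suppose that $|h|$ and $\mathrm{Lip}(h)$ are bounded uniformly in $n$, and that w.o.p. all leaves have diameter at most $r_n\ll1$. Put $\zeta=\delta+\varepsilon_e+\varepsilon_m+r_n\mathrm{Lip}(e)$. If $\zeta\delta\ll t_n\ll\delta$, then*
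$$T_n^{\rm c}=Z_n+(1+o_P(1))\,\frac{nt_n^2}{\sigma_n},$$
*where $Z_n\xrightarrow{d}\mathcal N(0,1)$ and $\sigma_n$ is deterministic with $\sqrt M\lesssim\sigma_n=O(\sqrt M)$.*

Within this range, the power tends to one as soon as $t_n/(M^{-1/4}\delta)\to\infty$. The test thus detects heterogeneity that is too small to be seen in individual predictions.

## 4 Examples with Half-Samples

The default subsample size of `grf` corresponds to $s=n/4$. We show that honesty gives no protection at this size. Let $d=2$, and let $X$, $W$ and $Y$ be independent and uniform on $[0,1]^2$, $\{0,1\}$ and $\{-2,2\}$. Take the exact centering $\hat e=1/2$, $\hat m=0$, and $s=\lfloor n/4\rfloor$.

Let $p=\lfloor(\log_2n)/4\rfloor$. Divide the unit square into $R$ equal squares, with $R=4^p$ or $R=1$. For $0\le u\le p$, let $\mathcal P_u$ divide each square into a regular $2^u\times2^{p-u}$ grid. For a leaf $l$ of $\mathcal P_0$, define
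$$y_l(\mathcal I)=\lambda_{|\mathcal I|}\sum_{\{i,j\}\subset\mathcal I}U_iV_iU_jV_j\,\mathbf 1\{X_i,X_j\in l\},$$
where the constant $\lambda_{|\mathcal I|}>0$ gives $y_l$ variance $2^{-p}$. Fix a continuous function $g:\mathbb R\to(0,1]$. In each square, the tree sums $y_l(J)$ over the leaves of that square, and uses $\mathcal P_0$ with probability $g$ of this sum. Otherwise it uses $\mathcal P_u$ with $u$ uniformly random. These forests are blind and satisfy Specification 1. For $R=4^p$ they also satisfy Specification 3.

**Theorem 4.** *Let $Z\sim\mathcal N(0,1)$ and $w(z)=\mathbb E\,g(z/4+\sqrt{15}\,Z/4)$.*

*(i) If $R=4^p$, then $T_n\xrightarrow{d}\mathcal N\big(0,\ 2+2\,\mathbb E[w'(Z)^2]/\mathbb E[w(Z)^2]\big)$.*

*(ii) If $R=1$, then $T_n\xrightarrow{d}\sqrt2\,\big(Z-w'(Z)/w(Z)\big)$.*

Take $g(z)=\min(e^{-4\theta z},\Lambda)/\Lambda$. As $\Lambda\to\infty$, $\Lambda w$ converges to a multiple of $e^{-\theta z}$ in Gaussian $L^2$, together with its derivative. The two limits therefore approach $\mathcal N(0,2+2\theta^2)$ and $\mathcal N(\sqrt2\theta,2)$, with $\theta>0$ arbitrary.

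For any fixed critical value, the size is thus arbitrarily close to $1/2$ in case (i), where the corrected test remains exact. In case (ii), it is arbitrarily close to $1$.

## 5 Conclusion

The out-of-bag calibration test omits a covariance term that can be as large as the variance it keeps, or larger. With small subsamples, users can divide the reported t-statistic by $\sqrt2$, or apply Algorithm 1 for an exact asymptotic level. With half-samples, Algorithm 1 is exact for trees grown within a fixed coarse partition.

Our analysis assumes independent observations, infinitely many trees and centering functions obtained from auxiliary data. It does not give the null distribution for half-sample forests that are greedy from the root, which is the software default. Theorem 4 shows that a guarantee for the original test in that case would have to use the splitting criterion itself. Clustered data and centering on the same sample are two further directions for future work.

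## Appendix A. Proofs of Proposition 1 and Theorems 1–4

**Proof of Proposition 1.** For $i\ne j$, integrating over $O_j$ gives $\mathbb E[g_{ij}g_j]=\mathbb E[g_{ij}g_{ji}]=0$. Integrating over $O_i$ gives $\mathbb E[g_ig_{ji}]=0$. Hence $\mathbb E[(g_i-g_{ij})(g_j-g_{ji})]=\mathbb E[g_ig_j]$. ∎

**Notation.** From now on, Assumptions 1–2 and Specification 1 hold, $n$ is large, and $C$ denotes constants independent of $n$. Every variable whose moments we take is bounded by a power of $n$. Bounds that hold w.o.p. can therefore be used inside expectations.

Define
$$\tau_0=\frac{\mathbb E[UV]}{\mathbb E[U^2]},\qquad V^\circ=V-\tau_0U,\qquad \psi=UV^\circ,\qquad b(x)=\mathbb E[\psi\mid X=x],\qquad \xi=\psi-b(X).$$
These are bounded, $\mathbb E\psi=0$, $|U|\ge c/2$, and $\mathbb E[\xi^2\mid X]\ge c^3/4$. Since $\mathrm{Cov}(W,Y\mid X)=\omega\tau$,
$$b=\omega(\tau-\tau_0)+(e-\hat e)\big(m-\hat m-\tau_0(e-\hat e)\big).$$
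Taking expectations gives $\tau_0-\tau_\omega\lesssim n^{-1/2}$. Hence, with $t_nh=0$ under $H_0$,
$$\|b-t_n\omega h\|_\infty\lesssim n^{-1/2}.\tag{3}$$
Let $\gamma(x)=\mathbb EA_{U^2}(x)$, which does not depend on $\mathcal I$ and lies in $[c/4,1]$. The leading term of the forest will be
$$F=A_\xi/\gamma.$$

For a family $G^{\mathcal I}(x)$ computed from the observations in $\mathcal I$, define $G_i$ and $G_{ij}$ as for $\hat\tau$. Set
$$|G|_2^2=\sum_iG_i^2+\sum_{i\ne j}(G_i-G_{ij})^2,\qquad \|G\|=\max_i\Big\{|G_i|+\Big(\sum_{j\ne i}(G_i-G_{ij})^2\Big)^{1/2}\Big\}.$$
Then $|G|_2^2\le n\|G\|^2$. Also $\|GG'\|\le\|G\|\|G'\|$, because
$$G_iG'_i-G_{ij}G'_{ij}=G_i(G'_i-G'_{ij})+G'_{ij}(G_i-G_{ij}).$$
Finally, put
$$S(G)=\sum_i\xi_iG_i,\qquad Q(G)=\sum_i\xi_i^2G_i^2,\qquad \Delta(G)=\sum_{i\ne j}\xi_i\xi_j(G_i-G_{ij})(G_j-G_{ji}).$$
Proposition 1 and the Cauchy–Schwarz inequality give
$$\mathbb E[S(G)^2]=\mathbb E[Q(G)+\Delta(G)]\le C\,\mathbb E|G|_2^2,\tag{4}$$
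$$|Q(G)-Q(G')|+|\Delta(G)-\Delta(G')|\le C|G-G'|_2\,(|G|_2+|G'|_2).\tag{5}$$
We write $\sigma_n^2=\mathbb E[S(F)^2]$ and $v_n=\mathbb EQ(F)$.

A *tree statistic* $a(x)$ is a function of $x$ and of the observations in $I$ and $J$, with the seed averaged out. Its *bagged version* $A^{\mathcal I}(x)$ is its average over $I,J\subset\mathcal I$. We write $a_\varphi$ for the tree statistic whose bagged version is $A_\varphi$. Part (i) below is the stability argument of Soloff et al. (2024).

**Lemma 1.** *(i) We have $\sum_{j\ne i}(A_i-A_{ij})=0$, and $\sum_{j\ne i}(A_i-A_{ij})^2$ is at most $Cs/n$ times the bagged version of $a(X_i)^2$.*

*(ii) Suppose that $\mathbb Ea(x)=0$ for all $x$, and let $\hat A^{\mathcal I}(x)=\sum_{j\in\mathcal I}\mathbb E[A^{\mathcal I}(x)\mid O_j]$. Then, for an independent $X$,*
$$\mathbb E|A|_2^2\le Cs\,\mathbb E[a(X)^2],\qquad \mathbb E|A-\hat A|_2^2\le C\frac{s^2}n\,\mathbb E[a(X)^2].$$

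*Proof.* Let $N=n-1$ and $q=2s/N\le0.6$.

(i) Fix the data and draw $I,J$ among the observations other than $i$. Then
$$A_i-A_{ij}=\mathrm{Cov}\big(a(X_i),\mathbf 1\{j\in I\cup J\}\big)/(1-q).$$
The indicators have a constant sum, and their covariance matrix has operator norm $q(1-q)N/(N-1)$. Both claims follow.

(ii) For fixed $x$, $A^{\mathcal I}(x)$ is a U-statistic of order $2s$. The $r$-th term of its orthogonal decomposition has variance $\nu_r\binom{2s}r/\binom{|\mathcal I|}r$, where $\sum_r\nu_r\le\mathbb E[a(x)^2]$ (Hoeffding, 1948). For $|\mathcal I|=N$ this is at most $q^r\nu_r$.

Each term is a reverse martingale in $|\mathcal I|$. Its mean squared change when one observation is removed is thus the difference of the two variances, which is at most $q^r\nu_r\,r/(N-r)$. Summing over $i$ and $j$, the $r$-th term contributes at most $Cnrq^r\,\mathbb E\nu_r$. Now sum over $r\ge1$, or over $r\ge2$. ∎

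Let $K(x,x')$ be the expected tree weight at $x$ of a given estimation point, conditional on that point lying at $x'$. Put $\kappa(x,x')=sK(x,x')/\gamma(x)$ and $\kappa_{ij}=\kappa(X_i,X_j)$. By honesty, $\mathbb E[a_\xi(x)\mid O_j]$ equals $K(x,X_j)\xi_j$ for $j\in I$, and vanishes for $j\in J$. Therefore
$$\hat F^{\mathcal I}(x)=\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\kappa(x,X_j)\xi_j.\tag{6}$$
Define
$$\hat v_n=\mathbb E[\kappa_{12}^2\xi_1^2\xi_2^2],\qquad \rho_n=\mathbb E[\kappa_{12}\kappa_{21}\xi_1^2\xi_2^2]/\hat v_n\in[0,1].\tag{7}$$
The lower bound in the next lemma uses the geometric argument of Lin and Jeon (2006) and Wager and Athey (2018).

**Lemma 2.** *(i) Uniformly in $x$ and $x'$, we have $0\le\kappa\le CM$, $\int\kappa(x,\cdot)\,dP\le C$ and $\int\kappa(\cdot,x')\,dP\lesssim1$.*

*(ii) Each of $\hat v_n$, $v_n$ and $\sigma_n^2$ is at most $CM$ and is $\gtrsim M$.*

*(iii) If $|\varphi|\le1$, then $\mathbb E\big[(\sum_i\varphi(O_i)F_i)^2\big]\lesssim n$.*

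*Proof.* We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. Given $s-1$ independent points, w.o.p. every rectangle $L$ satisfies
$$P(L)\lesssim(1+\text{number of points in }L)/s.\tag{8}$$

(i) Tree weights are at most $1/k$ and sum to at most one, which gives the first two claims. For the third, $\int K(\cdot,x')\,dP$ is the conditional expectation of $P(L(x'))/\max(N(x'),k)$. Apply (8) to the other $s-1$ estimation points.

(ii) The upper bounds follow from (i), from (4) and from Lemma 1(ii), since $\mathbb E[a_\xi(x)^2]\le C/k$.

By (8) and Specification 1, w.o.p. all leaves have volume at most $\eta=\log^Cn/M$. The measure $sK(x,\cdot)\,dP$ therefore gives mass at least $1/2$ to
$$\mathcal H(x)=\Big\{x':\prod_{l=1}^d|x_l-x'_l|\le\eta\Big\}.$$
Moreover $P(\mathcal H(x))\le C\eta\log^{d-1}(1/\eta)\lesssim1/M$. By Cauchy–Schwarz, $\int\kappa(x,\cdot)^2dP\gtrsim M$, and so $\hat v_n\gtrsim M$.

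Given $O_i$, the difference $F_i-\hat F_i$ is orthogonal to every function of a single other observation. Hence $v_n\ge\mathbb EQ(\hat F)$. For the same reason, $\xi_i(F_i-\hat F_i)$ is orthogonal to $\kappa_{jl}\xi_j\xi_l$ when $i\in\{j,l\}$. When $i\notin\{j,l\}$, orthogonality follows by integrating over $O_i$. Thus $\sigma_n^2\ge\mathbb E[S(\hat F)^2]$. It remains to note that, by (6),
$$\mathbb EQ(\hat F)=\frac n{n-1}\hat v_n,\qquad \mathbb E[S(\hat F)^2]=\frac n{n-1}(1+\rho_n)\hat v_n.\tag{9}$$

(iii) Let $H^{\mathcal I}=\int\mathbb E[\varphi\mid X=x]\,F^{\mathcal I}(x)\,dP(x)$. Apply Proposition 1 to $g_i=\varphi(O_i)F_i-H_i$ and $g_{ij}=\varphi(O_i)F_{ij}-H_{ij}$. This gives $\mathbb E[(\sum_i g_i)^2]\le\mathbb E|F|_2^2\le CM$.

Next, $H$ is the bagged version of the seed average of $\sum_{j\in I}c_j\xi_j$. The coefficients $c_j$ depend only on the partition and the covariates, and $c_j\lesssim1/s$ w.o.p. by (8). This tree statistic is centered with variance $\lesssim1/s$. Hence $\mathbb E[H_i^2]\lesssim1/n$, and $\mathbb E[(\sum_iH_i)^2]\lesssim n$. ∎

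The next lemma removes the ratio in (1), the centering errors and the regression step.

**Lemma 3.** *Let $t_n\ll\delta$ and let $h$ be bounded. Assume one of the following:*

*(a) $s\ll n$;*

*(b) w.o.p. all leaves have diameter at most $r_n$, where $r_n\mathrm{Lip}(e)\ll1$.*

*Assume also that $Q(F)\gtrsim M$ with probability tending to one. With $G=\hat\tau-\tau_0-F$, we have*
$$S_n-S(F)-t_n\sum_i(\omega h)(X_i)G_i\ll_P\sqrt M,\qquad Q_n-Q(F)\ll_PM,\qquad \Delta_n-\Delta(F)\ll_PM.$$
*In case (b), we also have $\|G-A_b/\gamma\|\lesssim\zeta\delta+n^{-1/2}$ w.o.p.*

*Proof. Step 1: sizes of the forest averages.* Let $\varphi$ be bounded with $\mathbb E[\varphi\mid X]=0$. Condition on the structure sample, the seed and the estimation covariates. The squared tree weights sum to at most $1/k$, so $a_\varphi(x)$ is sub-Gaussian with variance proxy $C/k$.

A U-statistic of order $2s$ on $n-1$ points is an average of means of $\lfloor(n-1)/(2s)\rfloor$ independent copies of its kernel (Hoeffding, 1963). Thus $A_\varphi(x)$ is sub-Gaussian with proxy $C\delta^2$. Markov's inequality, applied to the fraction of subsamples with $a_\varphi^2>\log^2n/k$, shows that the bagged version of $a_\varphi^2$ is $\lesssim1/k$ w.o.p. By Lemma 1(i) and a union bound over $i$, we get $\|A_\varphi\|\lesssim\delta$ w.o.p.

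For any bounded $\varphi$, Lemma 1(i) also gives $\|A_\varphi\|\le C\|\varphi\|_\infty$. Splitting each function into its conditional mean given $X$ and the remainder, we obtain w.o.p.
$$\|A_\xi\|\lesssim\delta,\qquad \|A_b\|\lesssim t_n+n^{-1/2},\qquad \|A_U\|\lesssim\delta+\varepsilon_e,\qquad \|A_{V^\circ}\|\lesssim\delta+\varepsilon_e+\varepsilon_m.$$

*Step 2: the ratio.* Let $\phi=\mathbb E[U^2\mid X]=\omega+(e-\hat e)^2$. The tree statistic $a_\phi-\gamma$ is bounded and centered. In case (a), the argument of Step 1 gives $\|A_\phi-\gamma\|\lesssim\sqrt{s/n}$ w.o.p. In case (b), $|a_\phi-\gamma|\le C\zeta$ w.o.p., so Markov's inequality and Lemma 1(i) give $\|A_\phi-\gamma\|\lesssim\zeta$ w.o.p.

The denominator $D=A_{U^2}-A_U^2$ therefore satisfies $\|D-\gamma\|\ll1$ w.o.p., and $\|D-\gamma\|\lesssim\zeta$ in case (b). Since the norm is submultiplicative, a geometric series gives the same bounds for $\|1/D-1/\gamma\|$. We may replace $D$ by $\max(D,c/8)$. This changes nothing w.o.p. and makes $G$ bounded. By (1),
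$$G=\frac{A_b}\gamma+(A_\xi+A_b)\Big(\frac1D-\frac1\gamma\Big)-\frac{A_UA_{V^\circ}}D.$$
Step 1 and Assumption 2 now give $\|G\|\ll\delta$ w.o.p., as well as the last claim of the lemma.

*Step 3: the numerator.* Since $\sum_i(\hat\tau_i-\bar\tau)U_i^2=0$,
$$S_n=S(F)+S(G)+\sum_ib(X_i)F_i+\sum_ib(X_i)G_i-(\bar\tau-\tau_0)\sum_i\psi_i.$$
We treat the last four terms in turn.

- By (4), $\mathbb E[S(G)^2]\ll n\delta^2=M$.
- By Lemma 2(iii), $\sum_i b(X_i)F_i$ has second moment $\lesssim n\|b\|_\infty^2\ll M$.
- By (3), replacing $b$ with $t_n\omega h$ in $\sum_i b(X_i)G_i$ costs $\lesssim\sqrt n\|G\|\ll\sqrt M$.
- Lemma 2(iii) with $\varphi=U^2$ and the bound on $\|G\|$ give $\bar\tau-\tau_0\ll_P\delta$. Since $\sum_i\psi_i=O_P(\sqrt n)$, the last term is $\ll_P\sqrt M$.

*Step 4: the standard errors.* We have shown that $\max_i|\hat\tau_i-\bar\tau-F_i|\ll_P\delta$. The assumption on $Q(F)$ then gives $\sum_iU_i^2(\hat\tau_i-\bar\tau)^2\gtrsim M$ with probability tending to one. By Step 3, the fitted slope $\hat\beta=S_n/\sum_iU_i^2(\hat\tau_i-\bar\tau)^2$ is $\lesssim1$ with probability tending to one. Now
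$$\hat\psi_i=\psi_i-U_i^2\,\frac{\sum_j\psi_j}{\sum_jU_j^2}-\hat\beta\, U_i^2(\hat\tau_i-\bar\tau),$$
so $\max_i|\hat\psi_i-\xi_i|\ll_P1$. The claims on $Q_n$ and $\Delta_n$ follow from Cauchy–Schwarz and (5), since $|F|_2^2\lesssim M$ and $|G|_2^2\ll M$ w.o.p. All regression leverages are $\lesssim1/n$ with probability tending to one, so leverage adjustments do not change these conclusions. ∎

**Lemma 4.** *Under Specification 2 or Specification 3,*
$$S(F)/\sigma_n\xrightarrow{d}\mathcal N(0,1),\qquad Q(F)/v_n\xrightarrow{p}1,\qquad (Q(F)+\Delta(F))/\sigma_n^2\xrightarrow{p}1.$$
*Under Specification 2, we also have $\sigma_n^2/v_n=1+\rho_n+o(1)$.*

*Proof under Specification 2.* Lemma 1(ii) gives $\mathbb E|F-\hat F|_2^2\le CMs/n\ll M$. By (4), (5) and Lemma 2(ii), it suffices to prove the claims for $\hat F$. The formula for $\sigma_n^2/v_n$ then follows from (9).

We have $S(\hat F)=(n-1)^{-1}\sum_{i<j}H(O_i,O_j)$, where $H(O_1,O_2)=(\kappa_{12}+\kappa_{21})\xi_1\xi_2$ is symmetric and degenerate. By Hall (1984, Theorem 1), this sum is asymptotically standard normal after division by its standard deviation, provided that
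$$\frac{\mathbb E[H_2^2]+n^{-1}\mathbb E[H^4]}{\mathbb E[H^2]^2}\to0,\qquad\text{where } H_2(o,o')=\mathbb E[H(O,o)H(O,o')].$$
By Lemma 2(i) and Schur's test, the integral operator with kernel $\kappa(x,x')+\kappa(x',x)$ has norm $\lesssim1$. Its squared Hilbert–Schmidt norm is at most $CM$. Hence $\mathbb E[H_2^2]\lesssim M$. Also $\mathbb E[H^4]\le CM^3$ and $\mathbb E[H^2]\gtrsim M$. The displayed ratio is $\lesssim1/M+M/n\ll1$.

For the two laws of large numbers, consider the matrix with off-diagonal entries $\kappa_{ij}/(n-1)$ and zero diagonal. Its entries are at most $C\delta^2$. By Lemma 2(i) and Bernstein's inequality, its row and column sums are $\lesssim1$ w.o.p. Hoeffding's inequality then gives $\max_i|\hat F_i|\lesssim\delta$ w.o.p. Since $\hat F_i-\hat F_{ij}=(\kappa_{ij}\xi_j-\hat F_i)/(n-2)$, Cauchy–Schwarz shows that w.o.p. $\Delta(\hat F)$ differs by $\ll M$ from
$$\tilde\Delta=(n-2)^{-2}\sum_{i\ne j}\kappa_{ij}\kappa_{ji}\xi_i^2\xi_j^2.$$
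Setting $\xi_l=0$ makes $Q(\hat F)$ and $\tilde\Delta$ independent of $O_l$. By the bounds just given, it changes each of them by $\lesssim\delta$ w.o.p. The Efron–Stein inequality shows that their variances are $\lesssim n\delta^2=M\ll M^2$, which proves the claims.

*Proof under Specification 3.* Pass to a subsequence along which $\log(n/s)/\log\log n$ converges in $[0,\infty]$. If the limit is infinite, Specification 2 holds. We may therefore assume $s\gtrsim n$.

Let $\mathcal L$ record the cell of each observation, and let $n_z$ count the observations in cell $z$. Since $R\le M\ll n$, we have $n_z\lesssim n/R$ w.o.p. Let $S_z$, $Q_z$ and $\Delta_z$ be the parts of $S(F)$, $Q(F)$ and $\Delta(F)$ whose indices all lie in cell $z$. Given $\mathcal L$, these triples are independent across cells and $S_z$ is centered. Proposition 1 gives
$$\mathbb E[S_z^2\mid\mathcal L]=\mathbb E[Q_z+\Delta_z\mid\mathcal L].\tag{10}$$
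Step 1 of Lemma 3, which needs no extra hypothesis, gives $\|F\|\lesssim\delta$ w.o.p. Hence $Q_z+|\Delta_z|\lesssim M/R$ w.o.p.

We first discard the pairs from different cells. For $i$ in cell $z$, the difference $F_i-F_{ij}$ takes the same value $d_i$ for all $j$ outside $z$. Since the differences sum to zero by Lemma 1(i),
$$|d_i|\le\frac{\sqrt{n_z}\,\|F\|}{n-n_z}\lesssim\frac{\delta}{\sqrt{nR}}\quad\text{w.o.p.}$$
Thus $|\Delta(F)-\sum_z\Delta_z|\le C(\sum_i|d_i|)^2\lesssim M/R\ll M$ w.o.p.

Next, the expected conditional variances of $\sum_zQ_z$ and $\sum_z\Delta_z$ are $\lesssim M^2/R$. Their conditional means are sums of functions of the counts $n_z$. The maximal correlation between two sequences made of independent identically distributed pairs equals that of a single pair (Witsenhausen, 1975). Applied to the indicators of two distinct cells, this bounds the absolute correlation between functions of $n_z$ and $n_{z'}$ by a quantity $\lesssim1/R$. The conditional means therefore also have variance $\lesssim M^2/R\ll M^2$.

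Together with (10), this proves the two laws of large numbers. It also gives $\sum_z\mathbb E[S_z^2\mid\mathcal L]/\sigma_n^2\xrightarrow{p}1$.

Finally, $S_z$ equals $n/(n-2s)$ times the average, over all $I,J\subset\{1,\dots,n\}$, of
$$\sum_{i\notin I\cup J}\mathbf 1\{X_i\in z\}\,\xi_i\,a_\xi(X_i)/\gamma(X_i).$$
Given the subsample and all covariates, the summands are independent and centered. They are $\lesssim k^{-1/2}$ w.o.p. The inequalities of Hoeffding and Jensen give
$$\mathbb E[S_z^4]\lesssim\Big(\frac n{Rk}\Big)^2\lesssim\Big(\frac MR\Big)^2.$$
Hence $\sum_z\mathbb E[S_z^4]/\sigma_n^4\to0$, and Lyapunov's theorem, applied conditionally on $\mathcal L$, concludes the proof. ∎

**Proof of Theorem 1.** Lemmas 2 and 4 verify the hypothesis on $Q(F)$ in Lemma 3. Lemma 3 with $t_n=0$ and Lemma 4 then give the first claim.

Suppose that the partition depends only on the structure sample and the seed. Then
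$$K(x,x')=\mathbb E\big[\mathbf 1\{L(x)=L(x')\}/\max(1+N',k)\big],$$
where $N'$ counts the other $s-1$ estimation points in the common leaf. This expression is symmetric in $x$ and $x'$. For a blind forest, $K$ agrees with it up to an $L^2(P\otimes P)$ error smaller than every power of $1/n$, which we may ignore. Thus $\kappa_{21}=\kappa_{12}\gamma(X_1)/\gamma(X_2)$, and $\rho_n\ge c/4-o(1)$.

Moreover, $sK\le M$ and $\hat v_n\gtrsim M$, so
$$1-\rho_n=\frac{\mathbb E[(\kappa_{12}-\kappa_{21})^2\xi_1^2\xi_2^2]}{2\hat v_n}\lesssim\iint sK(x,x')\,|\gamma(x)-\gamma(x')|\,dP\,dP.$$
Both marginals of $sK$ are at most one. The integral is therefore at most
$$2\int|\gamma-\omega|\,dP+\iint sK(x,x')\,|\omega(x)-\omega(x')|\,dP\,dP.$$
Since $\gamma(x)=\int sK(x,\cdot)\,(\omega+(e-\hat e)^2)\,dP$, this is at most $C\big(\mathrm{Lip}(e)\,\mathbb E[\operatorname{diam}L(X)]+\varepsilon_e^2+n^{-1}\big)\ll1$. Hence $\rho_n\to1$. ∎

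**Proof of Theorem 2.** Specifications 2 and 3 give cases (a) and (b) of Lemma 3, respectively. By Lemmas 2–4, $S_n=S(F)+o_P(\sigma_n)$ and $Q_n+\Delta_n=\sigma_n^2(1+o_P(1))$. Slutsky's lemma gives the result. ∎

**Proof of Theorem 3.** Lemma 4 does not use $H_0$, and case (b) of Lemma 3 applies. By (3), the Lipschitz conditions and the last claim of Lemma 3, w.o.p.
$$\max_i|G_i-t_nh(X_i)|\lesssim t_n(r_n+\zeta)+\zeta\delta+n^{-1/2}.$$
The first two terms are $\ll t_n$. The third contributes $\lesssim t_n\sqrt n\ll\sqrt M$ to $t_n\sum_i(\omega h)(X_i)G_i$. By the law of large numbers,
$$S_n=S(F)+nt_n^2(1+o_P(1))+o_P(\sigma_n).$$
As before, $Q_n+\Delta_n=\sigma_n^2(1+o_P(1))$. The bounds on $\sigma_n$ are Lemma 2(ii). ∎

**Proof of Theorem 4.** Here $\xi=UV$ is a fair sign independent of $X$. Each square has $\mu=2^p$ leaves, and w.o.p. each leaf holds $(1+o(1))k'$ estimation points, where $k'=s/(R\mu)$. Specification 1 holds with $k=\lfloor k'/2\rfloor$, and $M\sim2R\mu$. The function $\gamma$ equals $1/4$ up to an error smaller than every power of $1/n$. Since the ratios of interest are scale invariant, we may work with $A_\xi$ instead of $F$.

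*Step 1: polynomial approximation.* Fix a square. Let $\Pi_r$ be the $r$-th elementary symmetric polynomial of its variables $y_l(\mathcal I)$, and $\Pi_r^{(l)}$ the same polynomial with $y_l$ omitted. Take $\mathcal I=J$ or the full sample.

Given the covariates, the $y_l$ are independent and centered. W.o.p. their conditional variances are uniformly $(1+o(1))/\mu$ and their conditional fourth moments are $O(\mu^{-2})$. Hence
$$\sum_ly_l\xrightarrow{d}Z,\qquad \sum_ly_l^2\xrightarrow{p}1,\qquad \max_l|y_l|\xrightarrow{p}0.$$
Newton's identities give $r!\,\Pi_r-\mathrm{He}_r(\sum_ly_l)\xrightarrow{p}0$, where $\mathrm{He}_r$ is the monic Hermite polynomial. Since also $\mathbb E[\Pi_r^2]\to1/r!$, the variables $\Pi_r^2$ are uniformly integrable. The identity $\Pi_r-\Pi_r^{(l)}=y_l\Pi_{r-1}^{(l)}$ shows that this difference tends to zero in $L^2$, and in probability uniformly in $l$.

In the tree statistic, replace the average over a leaf by its sum divided by $k'$. The mean squared error is $o(1/k')$. The leaves of $\mathcal P_u$ and $\mathcal P_{u'}$ containing $x$ overlap in a fraction $2^{-|u-u'|}$ of their volume. The average of the resulting statistics over $u$ therefore has second moment at most $3/((p+1)k')=o(1/k')$. So the branch of the tree that draws $u$ at random is negligible.

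Expand $g=\sum_rc_r\mathrm{He}_r/r!$, and fix $r_0$. For $x$ in the leaf $l$ of $\mathcal P_0$, put
$$\tilde a(x)=\frac1{k'}\Big(\sum_{j\in I,\,X_j\in l}\xi_j\Big)\sum_{r\le r_0}c_r\Pi_r^{(l)}(J).$$
The structure and estimation samples are independent, so
$$\limsup_n k'\,\mathbb E[(a_\xi-\tilde a)(X)^2]\le\sum_{r>r_0}c_r^2/r!.$$
By Lemma 1(ii), (4) and (5), replacing $A_\xi$ by the bagged version $\tilde A$ changes $S/\sqrt M$ in $L^2$, and $Q/M$ in $L^1$, by amounts whose upper limits vanish as $r_0\to\infty$.

*Step 2: exact bagging.* A monomial in the $r$-th term of $\tilde a$ involves one estimation index and $2r$ structure indices, all distinct. When observation $i$ is omitted, these indices are drawn in the required roles with probability
$$\frac{s\cdot s(s-1)\cdots(s-2r+1)}{(n-1)(n-2)\cdots(n-2r-1)}\to4^{-2r-1}.$$
Also $\lambda_s/\lambda_n\to4$. For $X_i\in l$, we therefore have
$$\tilde A_i=\frac{R\mu}n\Big(\sum_{j\ne i,\,X_j\in l}\xi_j\Big)w_l,\qquad w_l=\sum_{r\le r_0}c_{r,n}\Pi_r^{(l)},$$
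where $c_{r,n}\to4^{-r}c_r$ and the polynomials are now evaluated on the full sample.

Since $\sum_ly_l\Pi_r^{(l)}=(r+1)\Pi_{r+1}$, the square contributes
$$(1+o(1))\sqrt{2\mu}\sum_{r\le r_0}c_{r,n}(r+1)\Pi_{r+1}$$
to $S(\tilde A)$. It contributes $\sum_lw_l^2B_l$ to $Q(\tilde A)$, where
$$B_l=\Big(\frac{R\mu}n\Big)^2\sum_{i:X_i\in l}\Big(\sum_{j\ne i,\,X_j\in l}\xi_j\Big)^2.$$
Given the covariates, the $B_l$ are independent, and $B_l$ is independent of $w_l$. W.o.p. they have conditional means $1+o(1)$ and bounded conditional second moments.

Let $\tilde w=\sum_{r\le r_0}4^{-r}c_r\mathrm{He}_r/r!$, and recall that $\mathrm{He}_{r+1}(z)=z\mathrm{He}_r(z)-\mathrm{He}_r'(z)$. By Step 1, the two contributions, divided by $\sqrt\mu$ and $\mu$ respectively, converge jointly in distribution to
$$\sqrt2\,\big(Z\tilde w(Z)-\tilde w'(Z)\big)\qquad\text{and}\qquad\tilde w(Z)^2.$$
The second moment of the first converges to $2\,\mathbb E[\tilde w(Z)^2+\tilde w'(Z)^2]$, and the mean of the second converges to $\mathbb E[\tilde w(Z)^2]$. By Mehler's formula, $\tilde w\to w$ and $\tilde w'\to w'$ in Gaussian $L^2$ as $r_0\to\infty$.

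*Step 3: conclusion.* If $R=4^p$, the contributions of different squares to $S$ are uncorrelated. Hence
$$\sigma_n^2/v_n\to2+2\,\mathbb E[w'(Z)^2]/\mathbb E[w(Z)^2],$$
and Lemmas 3 and 4 give (i).

If $R=1$, then $S(F)/\sqrt{Q(F)}$ converges to the limit in (ii), because $w>0$. Also $Q(F)\ge M/\log n$ with probability tending to one. Since $e$ is constant, case (b) of Lemma 3 applies and transfers this limit to $T_n$. ∎
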